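# Associative Reinforcement Learning from Success and Failure: The Critical Dimension of the SRV Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gullapalli's Stochastic Real-Valued (SRV) unit uses a learned prediction of reinforcement to decide how much to explore. We ask how many associations it can learn when it is told only whether each action succeeded. For the original unit with a constant-rate linear predictor, on tasks whose success probabilities have quadratic peaks of height one, the answer is two, unless the inputs split into orthogonal groups. More generally, let $D$ be the largest dimension spanned by a group of inputs that cannot be split in this way, and let the failure probability vanish to order $p$ at the optimum. If $D>p$, the unit fails on a positive fraction of all trials, however small its learning rates. On periodic tasks, the number of failures in $n$ trials has order $n^{D/p}$, $n/\log n$ or $n$ according as $D<p$, $D=p$ or $D>p$. The parameters converge in none of these cases. Every conclusion remains true if the sign of the gradient update is reversed.

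## 1. Introduction

In the tasks of Barto and Anandan [1], a learner must attach an action to each of several input patterns, guided only by success and failure. Gullapalli [6, 7] introduced the SRV unit for such tasks with real-valued actions. The unit adds Gaussian noise to a linear function of its input, and reduces the noise as its predicted reinforcement approaches the maximum. The convergence theorem of [6] concerns a simplified unit, which has no predictor and follows a prescribed noise schedule. It covers any number of linearly independent inputs. Informal arguments and simulations in [6] suggest that the original unit behaves similarly.

In this paper we ask whether the predictor limits the number of associations that can be learned. We show that under success/failure reinforcement it does, and we determine the limit exactly. The limit has nothing to do with what the unit can represent. In all our tasks, both the optimal actions and their reinforcement are exactly representable.

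The closest mathematical results concern simpler processes. Komarova and Rivin [10] study a learner that draws a new hypothesis at random after every error. Its learning time has three regimes, determined by the density of nearly correct hypotheses. Discarding a bandit arm at its first failure has a similar effect; see Berry et al. [2]. The mechanism is that of Bouchaud's trap model [3], and we borrow this picture. Engquist, Ren and Yang [5] study a periodic diffusion whose variance is a regularized $\beta$th power of an exactly known loss with a quadratic minimum. They prove convergence in probability when $\beta$ is at least half the dimension. Our quadratic threshold corresponds to $\beta=1$.

Those analyses use independent restarts or an explicit equilibrium density, and the SRV unit supplies neither. It remembers its position, its exploration can cause further failures, and its steps can be arbitrarily small or zero. Our main work is to show that these adaptive steps cannot improve on independent restarts by more than a constant factor.

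Interference under binary reward has also been studied for other learning rules. Darshan, Leblois and Hansel [4] analyze its effect on sensorimotor adaptation. He et al. [9] show that sampled updates with shared features can permanently lose tasks that the mean iteration solves. We know of no earlier work giving a critical dimension, or the order of the number of failures, for the SRV unit.

Sections 2 and 3 define the tasks and state the theorem. Sections 4 and 5 interpret it, and the Appendix contains the proof.

## 2. Associative reinforcement learning from success and failure

Let $x_1,\dots,x_k$ be distinct input vectors spanning a space $V$. On trial $n$ the environment presents $x_{i_n}$, where $i_n$ is drawn independently of the past and equals $i$ with probability $\xi_i>0$. The learner emits $z_n\in\mathbb R$ and receives $r_n\in\{0,1\}$. Given everything up to this point, a failure ($r_n=0$) has probability $\ell_{i_n}(z_n)$. In the notation of [6], $\ell_i(z)=1-M(z,x_i)$.

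Let $N_n$ be the number of failures in the first $n$ trials. We say that the learner *learns the task* if $N_n/n\to0$ with probability 1, that is, if its average reinforcement tends to 1.

Join two inputs when their inner product is nonzero, and call the connected components of this graph *clusters*. Let $D$ be the largest dimension spanned by one cluster.

## 3. The SRV algorithm

The unit has parameter vectors $\theta_n$ and $\phi_n$. Their components orthogonal to $V$ play no role, so we take both in $V$. With independent standard normal variables $w_n$, the unit computes

$$\hat r_n=\phi_n\cdot x_{i_n},\qquad \sigma_n=s(\hat r_n),\qquad z_n=\theta_n\cdot x_{i_n}+\sigma_nw_n, \tag{1}$$

and updates

$$\theta_{n+1}=\theta_n+a\,\sigma_n^2(r_n-\hat r_n)\,w_nx_{i_n},\qquad \phi_{n+1}=\phi_n+\rho\,(r_n-\hat r_n)\,x_{i_n}. \tag{2}$$

For $a=1$ these are equations (6)–(10) and (13) of [6], with a constant predictor rate $\rho$.

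### Assumptions

We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c,C$.

**A1** We have $a\ne0$ and $0<\rho|x_i|^2<2$ for all $i$. Some $\phi^*\in V$ satisfies $\phi^*\cdot x_i=1$ for all $i$.

The bound on $\rho$ is the usual LMS stability condition. The vector $\phi^*$ exists if the inputs are linearly independent, or if the unit has a threshold weight.

**A2** The function $s:\mathbb R\to[0,\infty)$ is nonincreasing, $s(1)=0$, and $s(y)\asymp(1-y)^\nu$ on $[0,1]$ for some $\nu>0$.

An example is $s(y)=\max\{1-y,0\}$.

**A3** Each $\ell_i$ is Lipschitz, and $\ell_i\le1-m$ for some $m>0$. Put

$$\Lambda(\theta)=\sum_i\ell_i(\theta\cdot x_i),\qquad \Theta=\{\theta\in V:\Lambda(\theta)=0\}.$$

The set $\Theta$ is nonempty, the distances between its distinct points are bounded below, and for some $p\ge1$,

$$\Lambda(\theta)\asymp\min\{1,\operatorname{dist}(\theta,\Theta)\}^p\quad\text{on }V.$$

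Thus perfect performance is attainable. A smooth nondegenerate peak has $p=2$, and a corner has $p=1$. Other local maxima of the success probability are allowed.

The last assumption is used only for upper bounds on $N_n$.

**A4** The function $\operatorname{dist}(\cdot,\Theta)$ is bounded on $V$.

Given A3, this holds for linearly independent inputs and periodic $\ell_i$. Examples are tasks whose action is an angle, or is obtained by folding $z_n$ into a bounded interval.

For $n\ge2$, define

$$b(n)=\begin{cases}n^{D/p},&D<p,\\ n/\log n,&D=p,\\ n,&D>p.\end{cases}$$

**Theorem 1** *Assume A1–A3. Fix any $\phi_1$, and any $\theta_1$ such that each cluster contains an input with $\ell_i(\theta_1\cdot x_i)>0$. There are constants $c,C>0$ for which the following hold.*

*(i) With probability 1, $\theta_n$ does not converge and $\operatorname{dist}(\theta_n,\Theta)$ does not tend to zero.*

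*(ii) For every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\Pr\{N_n<\varepsilon b(n)\}\le C\varepsilon.$$
*If $D>p$, then $\liminf N_n/n\ge c$ with probability 1.*

*(iii) If A4 also holds, then $EN_n\le Cb(n)$. If moreover $D\le p$, then $N_n/n\to0$ with probability 1.*

Under A1–A4, therefore, $N_n$ has order $b(n)$ both in probability and in expectation, and **the unit learns the task if and only if $D\le p$.**

## 4. Discussion

1. The threshold has a simple informal explanation. During a run of successes the prediction approaches 1 geometrically, so exploration stops whether or not $\theta$ is optimal. If the unit stops at distance $\varepsilon$ from $\Theta$, it waits about $\varepsilon^{-p}$ trials for a failure. That failure restores exploration of a fixed size. The unit then stops within $\varepsilon$ of $\Theta$ again with probability about $\varepsilon^D$. Waiting times thus have tails of order $t^{-D/p}$, and their mean is infinite exactly when $D\le p$.

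2. The sign of $a$ does not enter the theorem. Under A4 with $D\le p$, a unit whose update is directed toward *lower* reinforcement also learns, with the same order of failures. When $D>p$, following the gradient does not rescue the unit.

3. It is argued in [6] that stability requires $\theta$ to adapt much more slowly than $\phi$. Since $a$ is arbitrary, no fixed ratio of speeds suffices here. Linear dependence of the inputs, also discussed in [6], is no obstacle in itself. Under our assumptions only the dimensions of the clusters matter.

4. The theorem concerns the linear predictor in the definition of the algorithm, with constant $\rho$. The simulations in [6] use a logistic predictor and nonbinary reinforcement, so they do not conflict with it. We make no claim about those variants or about decreasing rates. We also make no claim that the unit learns without A4.

## 5. Examples

### A. The inputs of Gullapalli's tasks

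Task 1 of [6] has inputs $(1,1,1,0)$, $(1,1,1,1)$ and $(1,0,1,1)$. Keep its target actions $\beta_i$, and take

$$\ell_i(z)=\frac{(z-\beta_i)^2}{2\,(1+(z-\beta_i)^2)}.$$

This task meets the hypotheses of the convergence theorem of [6] for the simplified unit. But $D=3$ and $p=2$. For every $\rho\in(0,1/2)$, the original unit therefore fails on a positive fraction of trials. The five inputs of Task 2 span the same space, and the conclusion holds for them when $\rho\in(0,2/7)$.

### B. Learning directions

Take linearly independent inputs and $\ell_i(z)=(1-\cos(z-\beta_i))/4$. Then A3 and A4 hold with $p=2$.

| Inputs | Order of $N_n$ |
|---|---|
| Any number, mutually orthogonal | $\sqrt n$ |
| Two, not orthogonal | $n/\log n$ |
| Three or more in one cluster | $n$ |

An arbitrarily small perturbation of three orthogonal inputs can thus turn a task that is learned into one that is not.

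## 6. Conclusion

Under success/failure reinforcement, the constant-rate SRV unit repeatedly abandons good solutions. Its average performance approaches the optimum only when its rare visits to excellent solutions last long enough to occupy almost all of its time. On periodic tasks with quadratic peaks, this happens exactly when no cluster of inputs spans more than two dimensions. The predictor, which was removed in [6] to make the analysis tractable, therefore determines which of these tasks are learned.

## Appendix: Proof of Theorem 1

Different clusters span orthogonal subspaces, and a trial reads and changes only the components of $\theta,\phi$ in the subspace of its cluster. The function $\Lambda$ splits as a sum and $\Theta$ as a product. Each cluster, observed on its own trials, is therefore an SRV unit satisfying our assumptions. It receives at most $n$ of the first $n$ trials and, almost surely for large $n$, at least $cn$ of them. Since the order of $b$ is nondecreasing in $D$, it suffices to treat one cluster.

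Identify $V$ isometrically with $\mathbb R^D$ and put $\alpha=D/p$. Then

$$b(n)\asymp n\Big/\sum_{t=1}^n t^{-\alpha}. \tag{3}$$

Positive constants $c,C$ may change from line to line. Set

$$\psi_n=\phi^*-\phi_n,\qquad \delta_n=r_n-\hat r_n,\qquad \kappa_n=a\sigma_n^2\delta_n,\qquad P_i=I-\rho x_ix_i^{\mathsf T}.$$

Then $1-\hat r_n=\psi_n\cdot x_{i_n}$, and

$$\theta_{n+1}=\theta_n+\kappa_nw_nx_{i_n},\qquad \psi_{n+1}=\psi_n-\rho\delta_nx_{i_n}=P_{i_n}\psi_n+\rho(1-r_n)x_{i_n}. \tag{4}$$

Since $1-\hat r_n\ge\delta_n$, A2 gives, for $0<y\le1$,

$$\delta_n\ge y\quad\Longrightarrow\quad|\kappa_n|\ge cy^{2\nu+1}. \tag{5}$$

**Observation** A *record* is a sequence $u=((i_1,r_1),\dots,(i_n,r_n))$. Write $|u|=n$ and $\xi(u)=\prod_j\xi_{i_j}$. The initial $\psi$ and the record determine all $\psi_j,\sigma_j,\kappa_j$. With independent standard normal $w_j$, define

$$S_j=\sum_{l<j}\kappa_lw_lx_{i_l},\qquad S(u)=S_{n+1},\qquad z_j=(\theta+S_j)\cdot x_{i_j}+\sigma_jw_j,$$

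$$L_u(\theta)=\prod_{j:\,r_j=0}\ell_{i_j}(z_j)\prod_{j:\,r_j=1}\bigl(1-\ell_{i_j}(z_j)\bigr).$$

For the unit started at $(\theta,\psi)$ and any $F\ge0$,

$$E_{\theta,\psi}[F(\theta_{n+1});\text{ the record is }u]=\xi(u)\,E[L_u(\theta)F(\theta+S(u))]. \tag{6}$$

On the right, $S(u)$ is a centered Gaussian vector that does not depend on $\theta$.

The *success path* from $\psi$ is defined by the same formulas, with independent random inputs of law $\xi$ and every $r_j$ set to 1.

**Lemma 1** *(a) Each $P_i$ has norm at most 1. For some $\lambda\in(0,1)$,*
$$E|P_{i_n}\cdots P_{i_1}\psi|^2\le\lambda^{2n}|\psi|^2.$$

*(b) On the success path, $S_n$ has an almost sure limit $S_\infty$. Put $e_n=|S_\infty-S_n|+\sigma_n|w_n|$. Uniformly for $\psi$ in a bounded set, $Ee_n\le Ce^{-cn}$ and*

$$\bigl|\ell_{i_n}(z_n)-\ell_{i_n}((\theta+S_\infty)\cdot x_{i_n})\bigr|\le Ce_n. \tag{7}$$

*Proof:* We have $|P_i\psi|^2=|\psi|^2-\rho(2-\rho|x_i|^2)(\psi\cdot x_i)^2$. Averaging over $i$ proves (a), because the inputs span $V$. This is the standard randomized Kaczmarz estimate [12].

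On the success path, $|\psi_n|\le|\psi|$, $\sigma_n\le C|\psi_n|^{\min(\nu,1)}$ and $|\kappa_n|\le C|\psi_n|$. Part (a) gives the convergence and the bound on $Ee_n$. The Lipschitz property gives (7). □

A trial with $\hat r_n\ge1$ does not move $\theta$. Nevertheless, a single failure can lead to movement in every direction. Call a sequence of input indices a *word*.

**Lemma 2** *For each $i$ there is a finite word $W_i$ with the following property. If $\psi_1=\rho x_i$ and $W_i$ is presented with all outcomes equal to 1, then the inputs presented on trials with $\delta_n>0$ span $V$.*

*Proof:* There is a basis $(x_j)_{j\in J}$ with $i\in J$ whose graph is connected. To construct it, start from $x_i$. While the current span $H$ is proper, add an input that is outside $H$ and not orthogonal to $H$. One exists because there is only one cluster. We use only letters from $J$.

We first show that from any $\psi\ne0$ and for any $j\in J$, some word of successes leads to $\psi\cdot x_j\ne0$. Let $H_j$ be the subspace of vectors for which no word, including the empty word, does so. It is invariant under every $P_l$ with $l\in J$. Since $\psi-P_l\psi=\rho(\psi\cdot x_l)x_l$, each such $x_l$ either lies in $H_j$ or is orthogonal to it. The vector $x_j$ is orthogonal to it. By connectedness all are, so $H_j=\{0\}$.

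Write $\psi=\sum_{j\in J}v_jx_j$. Presenting $j$ changes only $v_j$, by $-\rho\delta$. Suppose the word built so far leaves $\psi\ne0$, and some $j\ne i$ has not yet been presented with $\delta\ne0$. Then $v_j=0$. Append a shortest word leading to $\psi\cdot x_j\ne0$, and then append $j$. Only this last letter changes $v_j$, so now $v_j\ne0$ and $\psi\ne0$. Repeat until every $j\ne i$ has been presented with $\delta\ne0$.

Continue with an infinite word along which $\psi\to0$. One exists by Lemma 1(a) applied to $J$. The sum of $\delta_n$ over all presentations of $j$ is then 1 for $j=i$. For $j\ne i$ the sum is 0 and has a nonzero term. Every sum therefore has a positive term, and a finite prefix of the word contains one for each $j$. □

### Rounds

Choose $\varepsilon_0>0$ so small that:

- $|\phi^*|\varepsilon_0\le\rho/4$;
- the closed balls of radius $\varepsilon_0$ about the points $\rho x_i$ are disjoint;
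- the positive values $\delta_n$ in Lemma 2 stay bounded away from zero as $\psi_1$ ranges over the $i$th ball.

Let $\Psi$ be the union of these balls. Call $\psi$, or a trial beginning at $\psi$, *quiet* if $|\psi|\le\varepsilon_0$. Then

$$\phi^*\cdot\psi\ge3\rho/4\quad\text{on }\Psi,\qquad \phi^*\cdot\psi\le\rho/4\quad\text{for quiet }\psi. \tag{8}$$

A quiet success leads to a quiet state. A quiet failure leads into $\Psi$.

A *round* starts after a quiet failure and ends with the next quiet failure. When we start the unit in $\Psi$, we regard a round as starting at once. A round consists of a *burst* of $T\ge1$ nonquiet trials, followed by a *pause* of $g\ge1$ quiet trials. Only the last trial of the pause fails. The length of the round is $R=T+g$.

A round starting in the $i$th ball is *fresh* if it begins with the word $W_i$ and all those trials succeed. For this initial record $u$, Lemma 2 and (5) give

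$$cI\le\operatorname{Cov}S(u)\le CI,\qquad m^{|u|}\le L_u\le1. \tag{9}$$

**Lemma 3** *(a) Uniformly over environments whose success probabilities are at least $m/2$, the number $T$ of trials before the first quiet trial satisfies*
$$\Pr\{T>t\}\le C(1+|\psi|)e^{-ct}.$$
*In these environments, each round is fresh with conditional probability at least a constant $q>0$.*

*(b) In the given environment, if the initial $\theta$ is outside $\Theta$, then almost surely there are infinitely many rounds and all are finite.*

*Proof:* (a) Iterating (4) and using Lemma 1 gives $E|\psi_{n+1}|\le\lambda^n|\psi|+C_0$ for all $n$. Choose $n_0$ with $\lambda^{n_0}\le\min\{1/4,\varepsilon_0/(4C_0)\}$. If $|\psi|\le4C_0$, then by Lemma 1 some word of $n_0$ successes leads to a quiet state. This has probability at least a constant $q_1>0$.

Put $U(\psi)=2C_0/q_1+|\psi|$. The quantity $E[U(\psi_{n_0+1});T>n_0]$ is at most

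$$(1-q_1/2)\frac{2C_0}{q_1}+\frac{|\psi|}4\quad\text{if }|\psi|\le4C_0,\qquad \frac{2C_0}{q_1}+\frac{|\psi|}2\quad\text{otherwise}.$$

In both cases this is at most $(1-c)U(\psi)$. Iteration gives the tail bound. The bound on freshness holds because there are finitely many words $W_i$.

(b) Fix a record $u$ and continue it by a success path. Every input occurs infinitely often, and $e_n\to0$. By (7), the product of the success probabilities along the continuation vanishes almost surely unless $\theta+S(u)+S_\infty\in\Theta$. Given the inputs, this vector is Gaussian with mean $\theta$, so it either has no atoms or equals $\theta$. Since $\Theta$ is countable and $\theta\notin\Theta$, the probability of $u$ followed only by successes is zero.

There are countably many records, so failures occur infinitely often. Part (a) shows that quiet trials also recur, and the first failure from a quiet trial onward is quiet. □

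Put $\gamma=1/(2p)$. On the success path from a quiet $\psi$, the likelihood of a pause of length $g$ is

$$\Pi_g(\theta)=\ell_{i_g}(z_g)\prod_{n<g}\bigl(1-\ell_{i_n}(z_n)\bigr).$$

**Lemma 4** *There are random variables $Z_g\ge0$, not depending on $\theta$, such that $EZ_g\le Ce^{-c\sqrt g}$ and*

$$\Pi_g(\theta)\le\frac Cg\,e^{-cg\Lambda(\theta+S_\infty)}\,\mathbf 1\{\operatorname{dist}(\theta+S_\infty,\Theta)\le g^{-\gamma}\}+Z_g.$$

*The constants are uniform over quiet $\psi$.*

*Proof:* For bounded $g$ take $Z_g=1$. For large $g$, let $A$ be the event that $e_n\le1/g$ for $g/2\le n\le g$, and that each input occurs at least $g\min_i\xi_i/4$ times in $[g/2,g)$. Lemma 1 and the Markov and Hoeffding inequalities give $\Pr(A^c)\le Ce^{-cg}$.

On $A$, writing $\Lambda=\Lambda(\theta+S_\infty)$, inequality (7) gives

$$\Pi_g(\theta)\le(\Lambda+C/g)\,e^{C-cg\Lambda}\le(C'/g)\,e^{-cg\Lambda/2}.$$

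If the distance to $\Theta$ exceeds $g^{-\gamma}$, then $g\Lambda\ge c\sqrt g$ by A3. Take $Z_g=\mathbf 1_{A^c}+Ce^{-c\sqrt g}$. □

To control the dependence of the record on $\theta$, we sum maximized likelihoods, as in universal coding [11]. Let $Q$ be an axis-parallel cube of side $h$ and center $\theta_Q$, and put $\bar L_u=\sup_{\theta\in Q}L_u(\theta)$.

For a constant $K$, each factor of $L_u(\theta)$ differs on $Q$ by at most $Kh$ from its value at $\theta_Q$. Let $\Pr'$ be the law of the unit started at $(\theta_Q,\psi)$ with failure functions $(\ell_i+Kh)/(1+2Kh)$. Its success functions are $(1-\ell_i+Kh)/(1+2Kh)$. Hence

$$\xi(u)\,E\bar L_u\le(1+2Kh)^{|u|}\,{\Pr}'(u). \tag{10}$$

If $2Kh\le1$, Lemma 3(a) applies to $\Pr'$.

For $\psi\in\Psi$, let $\mathcal U_T$ be the set of records of bursts of length $T$. Continue $u\in\mathcal U_T$ by an independent success path, and put $Y_u=S(u)+S_\infty$.

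**Lemma 5** *There are $h_1\in(0,1/2]$ and $\eta_0\in(0,1)$ such that, for $\psi\in\Psi$, $h\le h_1$ and $\varepsilon>0$,*

$$\sum_{u\in\mathcal U_T}\xi(u)E\bar L_u\le Ce^{-cT},$$

$$B_T(\varepsilon):=\sum_{u\in\mathcal U_T}\xi(u)E\bigl[\bar L_u;\ \operatorname{dist}(\theta_Q+Y_u,\Theta)\le\varepsilon\bigr]\le Ce^{-cT}\varepsilon^{\eta_0}.$$

*Proof:* The first bound follows from (10) and Lemma 3(a) for small $h_1\le1/(2K)$.

By (4), a trial decreases $\phi^*\cdot\psi$ by $\rho\delta_n$. By (8), the values $\delta_n$ in a burst therefore sum to at least $1/2$. So (5) gives a trial $j$, determined by $u$, with $|\kappa_j|\ge cT^{-2\nu-1}$.

Condition on everything except $w_j$. The point $\theta_Q+Y_u$ then lies on a line, where it has a unimodal density bounded by $CT^{2\nu+1}$. For small $\varepsilon$, the points of this line within $\varepsilon$ of $\Theta$ form intervals of length at most $2\varepsilon$, separated by at least a constant. Their total probability is at most $C\varepsilon T^{2\nu+1}$. This bound is trivial for larger $\varepsilon$.

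Since $\bar L_u\le1$ and $\sum_{|u|=T}\xi(u)=2^T$, we get

$$B_T(\varepsilon)\le C\min\{e^{-cT},\,2^TT^{2\nu+1}\varepsilon\}.$$

Apply $\min\{x,y\}\le x^{1-\eta_0}y^{\eta_0}$ with $\eta_0$ small. □

We now come to the main estimate. Put $\eta=\gamma\eta_0/2\le1/4$. For measurable $F\ge0$ on $V\times\Psi$, define the Morrey-type norm

$$[F]=\sup_{\psi\in\Psi}\ \sup_{h\le h_0}\ \sup_{Q\text{ of side }h}\ h^{-\eta}\int_QF(\theta,\psi)\,d\theta.$$

For a round started at $(\theta,\psi)$, let $\mathcal TF(\theta,\psi)$ be the expectation of $F$ at the start of the next round. Let $\mathcal T_0F$ be the same expectation restricted to the event that the present round is not fresh. An infinite round contributes zero to both. Finally, put $H_t(\theta,\psi)=\Pr_{\theta,\psi}\{R>t\}$.

**Lemma 6** *For sufficiently small $h_0\le h_1$ and all $t>0$,*

$$[\mathcal TF]\le2[F],\qquad[\mathcal T_0F]\le(1-q/2)[F],\qquad[H_t]\le Ct^{-\alpha}.$$

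*Proof:* Fix $\psi\in\Psi$ and a cube $Q$ of side $h\le h_0$. The constants below do not depend on $h_0$.

*Short rounds.* Consider the records $u$ of complete rounds of length at most $h^{-1/2}$. By (6) and translation of $Q$, each contributes at most $\xi(u)E\bar L_u\cdot h^\eta[F]$ to $\int_Q\mathcal TF$. These records describe disjoint events. By (10) and Lemma 3(a), their total contributions to $\int_Q\mathcal TF$ and $\int_Q\mathcal T_0F$ are at most

$$e^{2K\sqrt h}\,h^\eta[F]\qquad\text{and}\qquad e^{2K\sqrt h}(1-q)\,h^\eta[F]. \tag{11}$$

*Long rounds.* Let $T+g>h^{-1/2}$, and put $\varepsilon_g=\sqrt D\,h+g^{-\gamma}$. Lemmas 4 and 5 give

$$B_T(\varepsilon_g)\le Ch^\eta e^{-cT},\qquad\sum_{u\in\mathcal U_T}\xi(u)E[\bar L_uZ_g]\le Ch^\eta e^{-cT-c\sqrt g}. \tag{12}$$

To see this, note that $Z_g$ is independent of $\bar L_u$ for fixed $u$. If $T>h^{-1/2}/2$, half of the exponential decay in $T$ supplies the factor $h^\eta$. Otherwise $g>h^{-1/2}/2$, and both $\varepsilon_g^{\eta_0}$ and $e^{-c\sqrt g/2}$ are at most $Ch^\eta$.

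By (6), the rounds with these values of $T$ and $g$ contribute at most

$$\sum_{u\in\mathcal U_T}\xi(u)\,E\left[\bar L_u\int_Q\Pi_g(\theta+S(u))\,F(\theta+S',\psi')\,d\theta\right]. \tag{13}$$

Here the total displacement $S'$ and the final state $\psi'\in\Psi$ do not depend on $\theta$.

The set $\{\theta\in Q:\operatorname{dist}(\theta+Y_u,\Theta)\le g^{-\gamma}\}$ is empty unless $\operatorname{dist}(\theta_Q+Y_u,\Theta)\le\varepsilon_g$. Because the points of $\Theta$ are separated, this set can be covered by at most $C$ cubes of side $\min\{h,g^{-\gamma}\}$. Lemma 4 and (12) therefore bound (13) by

$$Ch^\eta e^{-cT}\left(\frac{\min\{h,g^{-\gamma}\}^\eta}{g}+h^\eta e^{-c\sqrt g}\right)[F].$$

Summing over $T$ and $g$, and splitting the sum at $g=h^{-1/\gamma}$, gives at most $Ch^{2\eta}\log(1/h)[F]$. Add this to (11), divide by $h^\eta$, and take $h_0$ small. This proves the two operator bounds.

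*The tail.* For $t<1$, we have $\int_QH_t\le h^D\le h^\eta t^{-\alpha}$. For $1\le t\le h^{-1/2}$, we have $h^D\le h^{D/2}t^{-D}\le h^\eta t^{-\alpha}$, since $\alpha\le D$.

Let $t>h^{-1/2}$. By Lemma 3(b), infinite rounds contribute nothing to the integral. Lemma 4, A3 and $\int_Ve^{-cg|y|^p}dy=Cg^{-\alpha}$ give

$$\int_Q\Pi_g(\theta+S(u))\,d\theta\le Cg^{-1-\alpha}\,\mathbf 1\{\operatorname{dist}(\theta_Q+Y_u,\Theta)\le\varepsilon_g\}+Z_g.$$

Using (13) with $F=1$, and then (12), we obtain

$$\int_QH_t\le Ch^\eta\sum_{T+g>t}e^{-cT}g^{-1-\alpha}\le Ch^\eta t^{-\alpha}.\qquad\square$$

For a unit started in $V\times\Psi$, let $\tau$ be the number of trials that precede the first fresh round among rounds $2,3,\dots$.

**Lemma 7** *Uniformly in $(\theta,\psi)\in V\times\Psi$ and integers $t\ge1$:*

*(a) $\Pr_{\theta,\psi}\{\tau>t\mid\text{round 1 is fresh}\}\le Ct^{-\alpha}$.*

*(b) Under A4, $\Pr_{\theta,\psi}\{R>t\}\ge ct^{-\alpha}$.*

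*Proof:* (a) Put $F_t(\theta,\psi)=\Pr_{\theta,\psi}\{\tau>t\}$. Suppose $\tau>t$. Since $\sum_j1/(2j^2)<1$, some round $j$ has length greater than $t/(2j^2)$ while rounds $2,\dots,j-1$ are not fresh. Hence

$$F_t\le H_{t/2}+\sum_{j\ge2}\mathcal T\mathcal T_0^{\,j-2}H_{t/(2j^2)},$$

and Lemma 6 gives $[F_t]\le Ct^{-\alpha}$.

It remains to turn this integral bound into a pointwise one. Let $f$ be the Gaussian density of $S(u)$ in (9), with covariance $\Gamma$. Then

$$f(v-y)+f(v+y)\ge2f(v)\,e^{-y\cdot\Gamma^{-1}y/2}.$$

Thus $f(v)\le C\int_{Q_0}f(v-y)\,dy$, where $Q_0$ is the cube of side $h_0$ centered at zero. The likelihood in (9) is bounded above and below, and the value of $\psi$ after the word does not depend on $\theta$. Formula (6) and the Markov property now give

$$\Pr\nolimits_{\theta,\psi}\{\text{fresh},\ \tau>t\}\le C\int_{Q_0}\Pr\nolimits_{\theta+y,\psi}\{\text{fresh},\ \tau>t\}\,dy\le C[F_t].$$

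Divide by the probability of freshness, which is at least $q$.

(b) It suffices that the round be fresh and that the $t$ trials after its initial word succeed. By (9), the position $y$ after that word has, on the fresh event, a density bounded below on any ball of fixed radius about $\theta$.

By A4, choose $\theta^*\in\Theta$ within a bounded distance of $\theta$. On the subsequent success path, Lemma 1 gives $\sum_ne_n\le C_1$ with probability at least $1/2$, for a suitable $C_1$. On that event, $|S_\infty|\le C_1$. If also $|y+S_\infty-\theta^*|\le t^{-1/p}$, then (7) and A3 give $\sum_{n\le t}\ell_{i_n}(z_n)\le C$. Since $\ell_i\le1-m$, the product of the $t$ success probabilities is then at least $c$.

These values of $y$ fill a ball of volume $ct^{-\alpha}$ within a bounded distance of $\theta$. Integrating over $y$ and the success path proves (b). □

We finish with two standard results [8]. The first is the conditional Borel–Cantelli lemma: adapted events occur infinitely often almost surely if their successive conditional probabilities have infinite sum. The second is the martingale strong law: averages of martingale differences bounded in $L^{1+\epsilon}$, for some $\epsilon>0$, tend to zero almost surely.

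**Proof of Theorem 1:** By Lemma 3, there are almost surely infinitely many rounds, and infinitely many of them are fresh.

(i) By (9) and the separation of $\Theta$, each round has conditional probability at least $c$ of the following event: it is fresh, and its initial word moves $\theta$ by at least 1, to a point at distance at least $c$ from $\Theta$. This event therefore occurs infinitely often.

(ii) Let $\tau_0<\infty$ be the number of trials before the first fresh round. Let $\tau_j$ be the time from the start of the $j$th fresh round to the start of the next fresh round. Each such interval contains a failure.

Let $\mathcal G_j$ be generated by the index of the $j$th fresh round and the history before that round. These σ-fields increase, and $\tau_j$ is $\mathcal G_{j+1}$-measurable. The only information in $\mathcal G_j$ about later trials is that the coming round is fresh. Lemma 7(a) therefore gives

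$$\Pr\{\tau_j>t\mid\mathcal G_j\}\le Ct^{-\alpha}. \tag{14}$$

By (3), $E\min\{\tau_j,n\}\le Cn/b(n)$. With $l=\lceil\varepsilon b(n)\rceil$, Markov's inequality yields

$$\Pr\{N_n<\varepsilon b(n)\}\le\Pr\{\tau_0>n/2\}+\Pr\Bigl\{\sum_{j=1}^l\min\{\tau_j,n\}>n/2\Bigr\}\le o(1)+\frac{Cl}{b(n)}.$$

This proves the first claim. If $\alpha>1$, then (14) bounds the conditional moments of $\tau_j$ of some order greater than 1. The martingale strong law gives $\limsup_l l^{-1}\sum_{j\le l}\tau_j\le C$. Hence $\liminf N_n/n\ge1/C$.

(iii) Let $R_j$ and $T_j$ be the lengths of round $j$ and of its burst. Let $M_n$ be the number of rounds begun by trial $n$. Then

$$\sum_{j\le M_n}\min\{R_j,n\}\le2n,\qquad N_n\le T_0+1+\sum_{j\le M_n}(T_j+1), \tag{15}$$

where $T_0$ is the number of trials before the first quiet trial.

The event $\{j\le M_n\}$ is known at the start of round $j$. Given the past at that time, Lemma 7(b) shows that $\min\{R_j,n\}$ has expectation at least $c\sum_{t\le n}t^{-\alpha}$. Lemma 3 bounds all conditional moments of $T_j$. Taking expectations in (15) and using (3) gives $EM_n\le Cb(n)$, and then $EN_n\le Cb(n)$.

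Finally, let $\alpha\le1$. For every integer $n_1$, the martingale strong law applied to $\min\{R_j,n_1\}$ gives

$$\liminf_{l\to\infty}\frac1l\sum_{j\le l}R_j\ge c\sum_{t\le n_1}t^{-\alpha}.$$

The right side is unbounded in $n_1$, so $M_n/n\to0$ almost surely. The same law gives $\limsup_l l^{-1}\sum_{j\le l}T_j\le C$. By (15), $N_n/n\to0$ almost surely. □
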